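# Power Grid State Estimation from Outside the Attacked Area: Exact Generic Conditions and a Smoothed Polynomial-Time Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint cyber-physical attack disconnects lines in an area of a power grid and blocks the reports from that area. Known guarantees for localizing the failed lines need the phase angles inside the area or a special topology, and the problem is strongly NP-hard in the worst case. We study it under the DC model for an area of any shape, any number of failed lines, possible islanding, and unconstrained injection changes at an unknown set of buses. No post-attack report from the area is required. For generic reactances and almost every operating state, we give necessary and sufficient conditions, in terms of vertex-disjoint paths, for one exact snapshot to determine the status of a line or the phase angle of a bus. We then give a polynomial-time algorithm that, with high probability, recovers everything these conditions allow. This guarantee holds in a smoothed model, where the susceptances are known exactly and have random low-order bits, and the state has bounded density. The algorithm needs data accurate to polynomially many bits. We show that any algorithm needs linearly many on some grids.

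**Index Terms.** Power grid state estimation, cyber-physical attack, failure localization, identifiability, lattice reduction.

## I. Introduction

An operator who has lost contact with part of a power grid must infer its condition from the rest. This is the situation after a *joint cyber-physical attack*, which opens lines in an area while suppressing the telemetry that would reveal them. The operator needs to learn which lines are open and what the phase angles have become.

The standard approach has two steps: recover the phase angles by linear algebra, then localize the failures by linear programming. Soltan, Yannakakis and Zussman [2] developed it for known injections. Huang, He, Chaudhuri and La Porta [1] extended it to attacks that create islands and so change the injections by unknown amounts. However, the first step relies on a rank condition that fails as soon as one attacked bus has no neighbor outside the area. In the experiments of [1] it almost never held, and the authors concluded that the phasor measurement units (PMUs) inside the area must be protected.

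This leaves two questions open. What do the outside measurements actually determine, and can it be computed? We answer both for the DC model with generic data.

The starting point is reciprocity. The known injections and outside angles satisfy linear relations whose *coefficients* are phase-angle profiles of the damaged grid, including at the buses that cannot be observed. For integer susceptances, these coefficients can be scaled to integers of polynomial length. Lattice reduction can then extract them from one snapshot, before anything about the failures is known.

### A. Related Work

Line outage detection is treated as sparse recovery in [6], and [1], [2] give sufficient conditions for linear programs to succeed. The follow-up [4] gives conditions that the operator can verify, again with known phase angles. Further methods use the AC model [5] or Bayesian regression [7]. Finding a failure set consistent with the outside angles is strongly NP-hard, even when no injection changes [3]. To our knowledge, no earlier work gives an exact condition, or an efficient algorithm that attains it, for an arbitrary unobserved area.

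When the topology is *known*, observability is a graph property [8], and unobservable injection attacks are governed by vertex cuts [9]. The connection between ranks and disjoint paths that we use is classical [10], [11]. Generic isolability of link failures in dynamical networks is characterized in [12]. That one random experiment can suffice for an inverse problem appears in [12], [13]. Testing boundary data against harmonic functions is the reciprocity method of crack detection [14].

Lattice reduction [15] solves random subset sums with long integers [16], [17] and discrete regression from one sample [18]. Our first stage follows Connelly, Gortler and Theran [19], who recover a whole space of integer relations to reconstruct a graph from unlabeled lengths. What is new here is the use of such relations to reveal the unknown grid, the decoding of failures from them, and the proof that nothing more is recoverable.

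### B. Summary of Contributions

1. For generic reactances and almost every state, we characterize exactly which link statuses and phase angles one exact snapshot determines when the injection changes are unconstrained (Theorems IV.1 and IV.2).
2. Under the smoothed Assumptions 1 and 2, we recover all of them in polynomial time with high probability, from data accurate to polynomially many bits (Theorem V.1). The algorithm is told neither the number of failures nor the buses whose injections changed.
3. Under the same assumptions, two phase angles suffice to recover the whole state if no injection in the area changes and the grid stays 2-connected (Corollary V.1).
4. Linearly many bits are necessary, even on trees of degree three (Theorem VI.1).

These results concern information and complexity. The precision they require is far beyond that of present PMUs.

**Roadmap.** Section II states the problem, and Section III describes the relations in the data. Sections IV and V treat exact and finite-precision measurements. Section VI gives the limits, and Section VII concludes. The remaining proofs are in the appendix.

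## II. Problem Formulation

### A. Power Grid Model

The grid is a connected simple graph $G=(V,E)$ with $n\ge2$ buses, $m$ links and maximum degree $\kappa$. Link $e$ has a known susceptance $b_e>0$, the inverse of its reactance. For a set $A\subseteq E$ of operational links, the admittance matrix $B_A$ is given by
$$(B_A\theta)_v=\sum_{e=(v,u)\in A}b_e(\theta_v-\theta_u).$$
The components of $(V,A)$ are its *islands*. Before the attack, the phase angles and injections satisfy $B_E\theta=p$.

### B. Attack Model

The attacked area $H=(V_H,E_H)$ is a known induced subgraph with $V_H\ne V$. An *attack* is a pair $(F,S)$. Here $F\subseteq E_H$ is the set of failed links, and $S\subseteq V_H$ is the set of buses in the area whose injections change. Both sets are unknown. With $A=E\setminus F$, the post-attack quantities satisfy $B_A\theta'=p'$.

We require each island to contain a bus in $S$ or outside $H$, since some bus must restore its balance. We assume no shedding policy and no bound on the changes. Injections outside $H$ may also change freely.

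The post-attack injections are reported only outside $H$. The phase angles are reported on a set $M\supseteq V\setminus V_H$ of *metered* buses. Thus $M=V\setminus V_H$ if no PMU in the area survives.

### C. State Estimation Problem

Let $q_v=p'_v$ outside $H$ and $q_v=p_v$ inside $H$. Then $\Delta=q-p'$ is supported on $S$. The *state* is $x=(\theta',\Delta_S)\in\mathbb R^V\times\mathbb R^S$, and the *data* are
$$d=(q,\theta'_M)=(B_A\theta'+\Delta,\ \theta'_M)=:\Psi x.\tag{1}$$
Let $L(F,S)$ be the range of $\Psi$.

**Notation.** We write $X+v$ for $X\cup\{v\}$ and $X-v$ for $X\setminus\{v\}$.

| Notation | Description |
|---|---|
| $F$, $A$ | failed and operational links |
| $S$, $M$ | changed and metered buses |
| $L(F,S)$ | space of possible data under the attack |
| $G[P]$ | subgraph induced by $P$ **before** the attack |
| $\nu(X,Y)$ | maximum number of vertex-disjoint $X$–$Y$ paths in $(V,A)$, where a single bus counts as a path |

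**Goal.** An *estimator* is a measurable map from the data to claims about link statuses and phase angles. It may stay silent about any of them.

**Definition II.1.** An estimator is *sound* if, for every attack, its claims are true for Lebesgue-almost every state. A quantity is *recoverable* under $(F,S)$ if some sound estimator reports it on a set of states of positive measure.

We want one estimator that reports every recoverable quantity for almost every state.

A subset of $L(F,S)$ is null exactly when its preimage under $\Psi$ is null. This gives the following test.

(★) If two attacks have the same data space $L$ and disagree on a quantity for almost all $d\in L$, then that quantity is not recoverable under any attack with data space $L$.

## III. Relations Satisfied by the Measurements

Define the space of *test potentials*
$$T=T(A,M,S)=\{\varphi\in\mathbb R^V:\ \varphi_S=0,\ (B_A\varphi)_v=0\text{ for all }v\notin M\}.$$

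**Lemma III.1.** We have $L(F,S)^\perp=\{(\varphi,-(B_A\varphi)_M):\varphi\in T\}$. For almost every state, $L(F,S)$ is the smallest of the spaces $L(F',S')$ that contain $d$.

*Proof.* Extend $w\in\mathbb R^M$ by zero. Since $B_A$ is symmetric,
$$\varphi^\top q-w^\top\theta'_M=(B_A\varphi-w)^\top\theta'+\varphi_S^\top\Delta_S .$$
This vanishes for all states exactly when $w=B_A\varphi$ and $\varphi_S=0$. For the second claim, there are finitely many attacks, and a space that does not contain $L(F,S)$ meets it in a proper subspace. ∎

Knowing $L(F,S)$ is therefore the same as knowing all pairs $(\varphi,B_A\varphi)$ with $\varphi\in T$.

**Example 1.** Let $H$ be a triangle on buses $2,3,4$, joined to outside buses by links $(1,2)$ and $(4,5)$. Take unit susceptances and $S=\emptyset$. The rank condition of [1] fails because of bus 3. Still, the data satisfy
$$\begin{aligned}
8q_1+5q_2+4q_3+3q_4&=3(\theta'_1-\theta'_5)&&\text{if no link fails},\\
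4q_1+3q_2+2q_3+q_4&=\theta'_1-\theta'_5&&\text{if only }(2,4)\text{ fails},\\
3q_1+2q_2+q_3+q_4&=\theta'_1-\theta'_5&&\text{if only }(2,3)\text{ fails}.
\end{aligned}$$

Two features of the post-attack graph limit what the test potentials show.

**Definition III.1.** A bus $v$ is *dark* if $\nu(S+v,M)=\nu(S,M)$, and *lit* otherwise. The set of dark buses in $H$ is denoted by $W$.

So $v$ is lit if it can reach a meter alongside a maximum family of disjoint paths from $S$. Note that $S\subseteq W$.

**Definition III.2.** Let $c$ lie in an island with a metered bus. Let $P(c)$ consist of the buses of this island all of whose paths to $M$ contain $c$. A maximal set $P(c)$ is a *pocket* with *root* $c$.

If $v\in P(c)\cap P(c')$ and $c$ precedes $c'$ on a path from $v$ to $M$, then $P(c)\subseteq P(c')$. Hence the pockets partition the metered islands. Each pocket is connected in $(V,A)$. Its root is its only bus that is metered or has an operational link leaving it. By Menger's theorem, distinct buses $u,v$ of metered islands share a pocket exactly when $\nu(\{u,v\},M)=1$.

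The *signature* of a bus $v$ is the linear functional $\varphi\mapsto\varphi_v$ on $T$. A link of $G$ is *exposed* if its ends have different signatures. A *local relation* at $v$ is an integer vector $(y,t)$, with $y$ indexed by the links of $G$ at $v$, such that
$$\sum_{e=(v,u)\in E}y_e\,b_e(\varphi_v-\varphi_u)=t\,(B_A\varphi)_v\quad\text{for all }\varphi\in T.\tag{2}$$
The indicator vector of the operational links at $v$, with $t=1$, is always a local relation. We call it the *true* one. Its Euclidean norm is at most $\sqrt{\kappa+1}\le2^{\kappa/2}$.

The next lemma is the basis of the analysis (see proof in appendix).

**Lemma III.2.** There is a nonzero polynomial $f(b)$ of degree $2^{O(m+\kappa^2)}$, depending only on $G$, with the following property. Let $b>0$ satisfy $f(b)\neq0$, and let $A\subseteq E$ and $M,S\subseteq V$ be any sets such that every island meets $M\cup S$. Then:

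1. A bus has zero signature if and only if it is dark.
2. Signatures are constant on pockets, and lit buses in different pockets have different signatures.
3. Every local relation of norm at most $2^\kappa$ has $y_e=0$ at each exposed link $e\notin A$.

We call $b$ *generic* if $f(b)\ne0$. By parts 1 and 2, each pocket is entirely lit or entirely dark.

## IV. Recovery with Exact Measurements

### A. Localizing Failed Links

**Theorem IV.1.** Let $b$ be generic. Under an attack $(F,S)$, the status of $e\in E_H$ is recoverable if and only if neither of the following holds:

- (a) both ends of $e$ are dark;
- (b) $e$ lies on a cycle of $G[P]$ for a lit pocket $P$.

One sound estimator reports all recoverable statuses for almost every state of every attack.

*Proof. Sufficiency.* By Lemma III.1, the data almost always determine the pairs $(\varphi,B_A\varphi)$. They therefore determine the signatures and the local relations. By Lemma III.2, the signatures give the dark buses and the lit pockets.

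Declare an exposed link $e$ at $v$ operational if some local relation at $v$ of norm at most $2^\kappa$ has $y_e\neq0$, and failed otherwise. This is correct for operational links by the true relation, and for failed links by Lemma III.2(3).

Any other link that avoids (a) and (b) is a bridge of $G[P]$ for a lit pocket $P$. It is operational because $P$ is connected after the attack.

*Necessity in case (a).* All test potentials vanish on $W\supseteq S$, so $L(F,W)=L(F,S)$. If $\varphi_W=0$, then $B_A\varphi$ does not depend on the status of $e$. Hence $(F+e,W)$ and $(F-e,W)$ have this same data space. Both are attacks, because any newly created island contains an end of $e$. Now apply (★).

*Necessity in case (b).* Suppose $A'$ differs from $A$ only inside $P$ and keeps $P$ connected. For either link set, a potential that is harmonic at the non-root buses of $P$ is constant on $P$. So $A$ and $A'$ have the same test potentials, and $B_A\varphi=B_{A'}\varphi$ on them. Thus the link sets
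$$A_1=A\cup E(G[P]),\qquad A_2=A_1-e\tag{3}$$
define, together with $S$, two attacks with data space $L(F,S)$. They disagree on $e$, and (★) applies. ∎

### B. Recovery of Phase Angles

Call a lit bus *anchored* if it is joined to the root of its pocket $P$ by a path of bridges of $G[P]$. In particular, every lit root is anchored.

**Theorem IV.2.** Let $b$ be generic. Under an attack $(F,S)$:

1. the angle of a lit bus is recoverable if and only if the bus is anchored;
2. the angle of a dark bus $v$ is recoverable if and only if $\nu(W,M+v)=\nu(W,M)$.

One sound estimator reports all recoverable angles for almost every state of every attack.

*Proof.* The true angles solve
$$\theta_M=\theta'_M,\qquad (B_A\theta)_v=q_v\quad(v\notin W).\tag{4}$$
The homogeneous solutions form $T(A,W,M)$, the test space with the roles of the two sets exchanged. By Lemma III.2(1), system (4) determines $\theta_v$ exactly when
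$$\nu(W,M+v)=\nu(W,M).\tag{5}$$

Every lit bus $v$ satisfies (5). Indeed, $T(A,M,W)=T(A,M,S)$, so Lemma III.2(1) gives $\nu(W+v,M)>\nu(W,M)$. If $C$ is a minimum $W$–$M$ separator, then $v$ has a path to $M$ that avoids $C$. Every $W$–$v$ path must therefore meet $C$, so $C$ separates $W$ from $M+v$.

*Sufficiency.* The estimator does not know $A$. It does know $W$, the lit pockets and the statuses of all exposed links. It therefore knows the lit roots, since every link leaving a lit pocket is exposed.

Let $A^*$ consist of $E\setminus E_H$, the operational exposed links, and all links of $G$ inside lit pockets. Let (4\*) be system (4) with $A^*$ in place of $A$. The two systems differ only in links inside lit pockets.

Consider a lit pocket $P$ with root $c$. In either system, the equations at $P-c$ determine the differences $\theta_v-\theta_c$ for $v\in P$. Once they hold, the links of the pocket contribute $-\sum_{v\in P-c}q_v$ to the equation at $c$. So the systems coincide after the non-root lit buses are eliminated.

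For an anchored $v$, the difference $\theta_v-\theta_c$ is also the same in both systems, because each bridge carries the total injection on its far side. Hence (4\*) is solvable. It determines the correct angle at every anchored bus, and at exactly those dark buses that satisfy (5).

*Necessity for dark buses.* If (5) fails, choose $\psi\in T(A,W,M)$ with $\psi_v\ne0$. Under the attack $(F,W)$, moving the state along $(\psi,-(B_A\psi)_W)$ changes $\theta'_v$ but not the data. By Fubini's theorem, claims about $\theta'_v$ are true only on a null set of states. A sound estimator is therefore silent on almost all of $L(F,W)=L(F,S)$.

Necessity for lit buses is proved in the appendix. ∎

*Remark.* Take $S=V_H$ and $M=V\setminus V_H$. Then (5) holds at every bus exactly when a matching joins all buses of $H$ to outside buses. This is the generic form of the rank condition in [1], [2]. That condition is thus exact when *no* injection in the area is known.

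## V. Recovery with Finite-Precision Measurements

The estimator of Section IV searches over all attacks and needs exact data. Now suppose the control center has only a reading $\tilde d$ with $\|\tilde d-d\|_\infty\le\varepsilon$, where the error may be adversarial. We choose units so that the susceptances are integers in $\{1,\dots,K\}$. Logarithms are to base 2.

### A. Solution

We use lattice reduction in the following form.

**Lemma V.1** ([15]). Given an integer basis of a lattice of rank $N$, the LLL algorithm finds in polynomial time a basis with the following property. For every $h$, each lattice vector of norm at most $h$ lies in the span of the basis vectors of norm at most $2^{(N-1)/2}h$.

*Proof.* A reduced basis $v_1,\dots,v_N$ with Gram–Schmidt vectors $v_j^*$ satisfies $\|v_i\|^2\le2^{j-1}\|v_j^*\|^2$ for $i\le j$ [15, (1.7)]. If $v_j$ is the last basis vector that a lattice vector uses, that lattice vector has norm at least $\|v_j^*\|$. ∎

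Set
$$h=(2n^2K)^{2n+1},\qquad Q=5n\,2^nh.$$

**Algorithm 1: State Recovery from Integer Relations**

*Input:* $G,H,M,b,K,\varepsilon,\tilde d$.

1. Round $\tilde d/\varepsilon$ to an integer vector $a$. Reduce the lattice $\{(z,a^\top z):z\in\mathbb Z^{n+|M|}\}$. Keep the basis vectors of norm at most $Q$, and write their $z$-parts as $(\varphi_j,-w_j)$.
2. Give bus $v$ the signature $(\varphi_{j,v})_j$. Mark the buses with zero signature as dark. Group the others into pockets by signature.
3. For each bus $v$, write (2) for the potentials $\varphi_j$ as an integer system $\Gamma_v\zeta=0$ in $\zeta=(y,t)$. Use $w_j$, extended by zero, for $B_A\varphi_j$. Reduce the lattice $\{(\zeta,2^{\kappa+1}\Gamma_v\zeta):\zeta\text{ integer}\}$.
4. Declare an exposed link $e$ at $v$ operational if $y_e\ne0$ in some basis vector of norm at most $2^\kappa$, and failed otherwise. Declare the bridges of $G[P]$ operational for each lit pocket $P$.
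5. Consider each anchored bus, and each dark bus whose angle is determined by (4\*). Express its angle as a linear combination of linearly independent equations of (4\*), and evaluate this at $\tilde d$.

### B. Analysis

In view of the worst-case hardness [3], we use a smoothed model.

**Assumption 1.** The susceptances $b_e\in\{1,\dots,K\}$ are independent, and each takes any given value with probability at most $2^{-\beta}$. The control center knows their values exactly.

For example, the last $\beta$ bits may be uniform and the leading bits arbitrary.

**Assumption 2.** There are $R,\rho\ge1$ such that, given $b$, we have $\|x\|_\infty\le R$ and
$$\Pr[\text{the attack is }(F,S)\text{ and }x\in\mathcal U]\le\rho\,\mathrm{vol}(\mathcal U)$$
for every attack $(F,S)$ and every measurable set $\mathcal U$.

**Example 2.** Assumption 2 allows an adversary with full knowledge of the grid. Let the pre-attack injections in $H$ be independent, with densities at most $1/\sigma$, where $\sigma\le1$. After seeing them and $b$, the adversary chooses $(F,S)$.

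In each island, the lowest-numbered bus in $S$ or outside $H$ restores the balance. The adversary chooses targets for the angles of these balancing buses, and for the injections of all other buses in $S$ or outside $H$. Each target is met up to an independent error of density at most $1/\sigma$. All quantities are bounded.

For a fixed attack, these $n+|S|$ random quantities are an invertible linear function of $x$, with matrix entries at most $nK$ in absolute value. So $\rho=(2n^2K/\sigma)^{2n}$ suffices.

#### 1) Main Result

**Theorem V.1.** There is an absolute constant $c_0$ with the following property. Let Assumptions 1 and 2 hold, let $0<\delta<1/2$, and suppose that
$$\beta\ge c_0(m+\kappa^2)+\log\frac1\delta,\qquad \log\frac1\varepsilon\ge c_0\big(n^2\log(nK)+n\log R\big)+\log\frac\rho\delta .$$
Then with probability at least $1-2\delta$, for every reading within $\varepsilon$ of the data, Algorithm 1 reports exactly the recoverable quantities. The statuses are correct, and each angle has error at most $h\varepsilon\le\delta$. The running time is polynomial in $n$, $\log K$, $\log R$ and $\log(1/\varepsilon)$.

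*Proof. Two exceptional events.* The Schwartz–Zippel argument [20] shows that a nonzero polynomial of degree $D$, in independent variables with point masses at most $2^{-\beta}$, vanishes with probability at most $D2^{-\beta}$. So $b$ is generic with probability at least $1-\delta$.

Write $L=L(F,S)$ and $\gamma=5nQ\varepsilon$. We claim that with probability at least $1-\delta$,
$$|z^\top d|>\gamma\quad\text{for every integer }z\notin L^\perp\text{ with }\|z\|\le Q.\tag{6}$$
Fix $b$, an attack and such a $z$. Then $z^\top d=(\Psi^\top z)^\top x$, and $\Psi^\top z$ is a nonzero integer vector. The states with $\|x\|_\infty\le R$ and $|z^\top d|\le\gamma$ therefore have volume at most $2\gamma(2R)^{2n}$. Summing over all attacks and all $z$ bounds the probability that (6) fails by
$$2^{m+n}(3Q)^{2n}\cdot10nQ\varepsilon\cdot\rho\,(2R)^{2n}.$$
Since $\log Q=O(n\log(nK))$ and $m\le n^2$, this is at most $\delta$ when $c_0$ is large enough. The same inequality gives $h\varepsilon\le\delta$. From now on, assume that $b$ is generic and (6) holds.

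*Steps 1 and 2.* The matrix $\Psi^\top$ has at most $2n$ columns, and integer entries of absolute value at most $nK$. By Cramer's rule, its kernel $L^\perp$ has a basis of integer vectors of norm at most $h$. Also $\|a-d/\varepsilon\|_\infty\le2$, so
$$|a^\top z-d^\top z/\varepsilon|\le4n\|z\|.\tag{7}$$
Each of these kernel vectors thus gives a lattice vector of norm at most $5nh$. By Lemma V.1, the span of the $z$-parts kept in Step 1 contains $L^\perp$.

Conversely, a kept vector has $\|z\|\le Q$ and $|a^\top z|\le Q$. By (7), $|d^\top z|\le\gamma$, and by (6), $z\in L^\perp$. So Step 1 returns a basis of $L^\perp$. By Lemma III.1, the $\varphi_j$ form a basis of $T$ and $w_j=B_A\varphi_j$. Step 2 is then correct by Lemma III.2.

*Steps 3 and 4.* A lattice vector of norm at most $2^\kappa$ has $\Gamma_v\zeta=0$, so it is a local relation. By Lemma III.2(3), it vanishes at every failed exposed link.

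The true relation has norm at most $2^{\kappa/2}$, and the lattice has rank at most $\kappa+1$. By Lemma V.1, the true relation lies in the span of the basis vectors of norm at most $2^\kappa$. Each operational link at $v$ therefore appears in one of them. Hence Step 4 makes the same claims as the estimator of Theorem IV.1.

*Step 5.* By the proof of Theorem IV.2, the formulas are exact at $d$ and cover precisely the recoverable angles. Each has at most $n$ terms. By Cramer's rule, its coefficients are at most $(n^2K)^n$ in absolute value. The error at $\tilde d$ is therefore at most $h\varepsilon$.

Finally, the algorithm consists of $n+1$ lattice reductions, graph searches and rational linear algebra, all on inputs of polynomial length. ∎

#### 2) Special Cases

In the following corollaries $b$ is generic. Algorithm 1 achieves the stated recovery under the hypotheses of Theorem V.1.

**Corollary V.1.** Suppose the post-attack grid is $r$-connected and $|M|\ge r$, where $r=\max\{2,|S|+1\}$. Then every phase angle is recoverable, and so is the status of every link with an end outside $S$. In particular, if $S=\emptyset$ and the grid stays 2-connected, two metered buses suffice to recover everything.

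*Proof.* By Menger's theorem, $\nu(X,M)=|X|$ whenever $|X|\le r$. So the dark set is $S$, and every pocket is a single bus. Also $\nu(W,M)=|W|$, which gives (5). Now apply Theorems IV.1 and IV.2. ∎

Real grids have low connectivity, but the conditions apply to each bus and link separately. On a lattice, the unrecovered part is bounded independently of the size of the area, with or without islanding (see proof in appendix).

**Corollary V.2.** Let $G$ be a square lattice of any size, and let $H$ avoid its outermost ring. Let $k=|F|$ and $s=|S|$. There is a set of at most $s+(s+k/4)^2+k^2$ buses such that every angle outside it, and the status of every link with both ends outside it, is recoverable.

## VI. Performance Limits

### A. Required Precision

No algorithm can match Theorem V.1 at inverse-polynomial accuracy.

**Theorem VI.1.** For each $k\ge1$, there is a tree with $n=2k+1$ buses and maximum degree at most three, and a random attack as in Example 2 with $\sigma=1$, such that:

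1. every link status is recoverable for generic $b$;
2. if $\varepsilon\ge k2^{-k}$, an adversarial reading makes every algorithm fail to output $F$ with probability at least $1/2$.

*Proof.* Take a path $o,u_1,\dots,u_k$ and attach a leaf $v_i$ to each $u_i$. Let $V_H=V-o$ and $M=\{o\}$. The injections in $H$ and the reference angles of the islands are independent and uniform on $[-1,0]$.

For $I\subseteq\{1,\dots,k\}$, consider the attack that cuts off the leaves $S=\{v_i:i\in I\}$. These leaves are dark, and the other buses form one lit pocket without cycles. By Theorem IV.1, all statuses are recoverable.

The data depend on $I$ only through
$$q_o=-\sum_{v\in V_H}p_v+\sum_{i\in I}p_{v_i}.$$
These $2^k$ values lie in an interval of length $k$, so two of them differ by at most $k/(2^k-1)$. The adversary picks one of the two attacks with a fair coin and reports the midpoint. This reading is within $k2^{-k}$ of the truth and is independent of the coin. ∎

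This family is a random subset-sum problem. The classical polynomial-time method for that problem uses quadratically many bits [16], [17].

### B. Scope of the Guarantees

The words "almost every state" exclude exact coincidences, such as a bus whose injection is exactly zero. The necessity statements assume unconstrained injection changes. Bounds on their sign and size can identify further links, and the linear program of [1] exploits such bounds when all angles are known. We report no numerical experiments.

## VII. Conclusion

For generic reactances and states in the DC model with unconstrained injection changes, a link escapes one exact snapshot for only two reasons. Either both its ends are dark, or it lies on a cycle within a pocket. Phase angles obey a similar rule. In the smoothed model, one polynomial-time algorithm recovers everything else with high probability, given polynomially many accurate bits. The rank condition and worst-case hardness are therefore not fundamental obstacles in this model, but measurement precision is. It remains open how many protected PMUs are needed at a realistic noise level, and whether the algorithm extends to zero-injection buses and to AC power flow.

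## Appendix: Additional Proofs

### Proof of Lemma III.2

Fix $A,M,S$. We first prove parts 1 and 2 for almost all $b>0$, and then construct $f$.

*Harmonic extension.* On a metered island, a potential that is harmonic outside $M$ is determined by its values on $M$. Write $\varphi_v=\omega_v^\top\varphi_M$, where $\omega_v\in\mathbb R^M$. An island without meters meets $S$, so test potentials vanish on it. Put $\omega_v=0$ there. Then
$$T=\{(\omega_v^\top g)_{v\in V}:\ g\in\mathbb R^M,\ g\perp\Omega\},\qquad \Omega=\operatorname{span}\{\omega_s:s\in S\}.$$
Thus $v$ has zero signature exactly when $\omega_v\in\Omega$. Two buses $u,v$ have equal signatures exactly when $\omega_u-\omega_v\in\Omega$.

*Specialization to a forest.* Take disjoint trees in $(V,A)$, each containing exactly one metered bus. Extend them to a spanning forest of the metered islands with one metered bus per tree. Set $b=1$ on this forest and $b=0$ elsewhere.

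The harmonic extension is still unique, and $\omega_v$ is the unit vector of the metered bus in the tree of $v$. The entries of the $\omega_v$ are rational functions of $b$ that are defined at this point. So any linear independence that holds here holds for almost all $b$.

*Part 1.* We show that for almost all $b$ and every $X\subseteq V$,
$$\operatorname{rank}\{\omega_v:v\in X\}=\nu(X,M).\tag{8}$$
For the lower bound, take $\nu(X,M)$ disjoint paths, stop each at its first metered bus, and specialize.

For the upper bound, take an $X$–$M$ separator $C$ of size $\nu(X,M)$. Let $v\in X\setminus C$ lie in a metered island. Its component in $(V,A)-C$ has no metered bus, so a harmonic potential on that component is determined by its values on $C$. Hence $\omega_v\in\operatorname{span}\{\omega_c:c\in C\}$. This proves (8), and part 1 follows by comparing $X=S$ with $X=S+v$.

*Part 2.* Potentials that are harmonic outside $M$ are constant on each pocket, so signatures are too.

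Now let $u,v$ be lit buses in different pockets, so that $\nu(\{u,v\},M)=2$. Put $\lambda=\nu(S,M)$. Since $u$ is lit, there are disjoint paths $\Pi_0,\dots,\Pi_\lambda$ to $M$, where $\Pi_0$ starts at $u$ and $\Pi_i$ starts at $s_i\in S$ for $i\ge1$. We may assume that $\Pi_i$ meets $M$ only at its end $o_i$. Let $X$ consist of $M$ and the buses of $\Pi_1,\dots,\Pi_\lambda$.

We use the augmenting form of Menger's theorem [21]: a family of disjoint paths between two sets that is not maximum can be replaced by a family with one more path, whose ends include the old ends. The path $\Pi_0$ contains a $\{u,v\}$–$X$ path ending at $o_0$, and $\nu(\{u,v\},X)=2$. So there are two disjoint $\{u,v\}$–$X$ paths, each meeting $X$ only at its end, one of which ends at $o_0$.

Add these two paths to $\Pi_1,\dots,\Pi_\lambda$ and specialize. Exactly one of $u,v$ lies in the tree of $o_0$, so $\omega_u-\omega_v$ has a nonzero $o_0$-coordinate. The $\omega_{s_i}$ are the unit vectors of $o_1,\dots,o_\lambda$. These $\lambda+1$ vectors are therefore independent for almost all $b$. Since $\dim\Omega=\lambda$ by (8), we get $\omega_u-\omega_v\notin\Omega$.

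*The polynomial.* The space $T$ is the kernel of a matrix with $n$ columns, whose entries are constant or linear in $(b_e)_{e\in A}$. Choose a largest minor $\mu(b)$ that is not identically zero, with $\mu=1$ if there is none. Cramer's rule gives vectors $\varphi_j(b)$ that form a basis of $T$ whenever $\mu(b)\neq0$. Their entries are polynomials of degree at most $n$ that involve only $(b_e)_{e\in A}$. Collect the following polynomials:

- the minor $\mu$;
- for each bus $v$, one nonzero polynomial $\varphi_{j,v}$, if there is one;
- for each pair $u,v$, one nonzero polynomial $\varphi_{j,u}-\varphi_{j,v}$, if there is one;
- for each bus $v$ and each integer $(y,t)$ of norm at most $2^\kappa$, one nonzero polynomial of the form (9) below, if there is one.

$$\sum_{e=(v,u)\in E}y_eb_e(\varphi_{j,v}-\varphi_{j,u})-t(B_A\varphi_j)_v.\tag{9}$$

Away from the zeros of these polynomials, the pattern of vanishing and equal signatures does not depend on $b$. It is therefore the pattern found above, which proves parts 1 and 2 there.

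*Part 3.* Let $e=(v,u)\notin A$ be exposed, and let $y_e\ne0$. For some $j$, the polynomial $\varphi_{j,v}-\varphi_{j,u}$ is nonzero. The variable $b_e$ occurs in only one term of (9), with coefficient $y_e(\varphi_{j,v}-\varphi_{j,u})$. So a nonzero polynomial was collected for $(y,t)$. Away from its zeros, $(y,t)$ is not a local relation.

Finally, let $f$ be the product of the collected polynomials over all triples $(A,M,S)$. Since $n\le m+1$, its degree is at most
$$2^{m+2n}(n+1)\big(1+n+n^2+n(2^{\kappa+1}+1)^{\kappa+1}\big)=2^{O(m+\kappa^2)}.\qquad∎$$

### Proof of Theorem IV.2: necessity for lit buses

Let $v$ be a bus that is not anchored, in a lit pocket $P$ with root $c$. Let $g^{(1)}$ be the potential on $G[P]$ for a unit flow from $v$ to $c$, with $g^{(1)}_c=0$. We first find a link of $E_H$ that lies on a cycle of $G[P]$ and carries some of this flow.

The chain of blocks of $G[P]$ between $v$ and $c$ contains a 2-connected block $J$ with at least three buses. The unit flow enters $J$ at a bus $u_1$ and leaves at a bus $u_0\ne u_1$. Suppose $g^{(1)}$ were constant on $J-u_0$. Then a neighbor of $u_0$ in $J$ other than $u_1$ would send flow to $u_0$ and receive none, which is impossible.

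Since $J-u_0$ is connected, one of its links $e$ carries flow. This link lies on a cycle of $J$. Neither of its ends is the root, so both are unmetered and $e\in E_H$.

Take the two attacks in (3) for this $e$. Let $g^{(2)}$ be the corresponding potential on $G[P]-e$. Then $g^{(2)}\ne g^{(1)}$, because $g^{(1)}$ violates flow conservation once $e$ is removed. By symmetry of the admittance matrix, and since $P\cap S=\emptyset$, attack $i\in\{1,2\}$ gives
$$\theta'_v-\theta'_c=\sum_{u\in P-c}g^{(i)}_uq_u .$$

By the sufficiency part, $\theta'_c$ is the same function of the data under both attacks. The coordinates $(q_u)_{u\in P-c}$ range freely on $L(F,S)$, since they are an invertible linear function of $(\theta'_u-\theta'_c)_{u\in P-c}$. So the two values of $\theta'_v$ differ for almost all data, and (★) applies. ∎

### Proof of Corollary V.2

Let $Y$ be a set of unmetered buses. It avoids the outermost ring, so each maximal run of $Y$ along a row or column ends in two links that leave $Y$. The numbers of rows and columns that $Y$ occupies have product at least $|Y|$. Hence at least $4\sqrt{|Y|}$ links of $G$ leave $Y$.

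Let $Z$ be the set of dark buses. By (8), $\nu(Z,M)=\nu(S,M)\le s$, so some set $C$ of at most $s$ buses separates $Z$ from $M$. Let $Y$ consist of the buses outside $C$ that have no post-attack path to $M$ avoiding $C$. Each link leaving $Y$ has failed or ends in $C$. Thus $4\sqrt{|Y|}\le k+4s$, and $|Z|\le s+(s+k/4)^2$.

Next, let $P$ be a pocket with root $c$. Of the two links that end a run of $P-c$, at most one goes to $c$. Any other link leaving $P-c$ has failed. So at least $2\sqrt{|P|-1}$ failed links leave $P-c$. Each failed link is counted for at most two pockets, which gives $\sum_P\sqrt{|P|-1}\le k$. Therefore $\sum_P(|P|-1)\le k^2$.

Every remaining bus is a lit root, so its angle is recoverable. A link between two such buses is exposed, so its status is recoverable too. ∎
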